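\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of Non-Bayesian Learning\\
under Asynchrony and Crash Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle


\centerline{\bf Abstract}
\medskip

Su and Vaidya proved that agents who pool their beliefs by geometric averaging
learn the true hypothesis almost surely, despite crashes and unbounded message
delays, provided that the source component of every reduced graph can tell the
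hypotheses apart. We prove this theorem in about a page. The expected square
root of a belief ratio satisfies a linear inequality, and one induction shows
that it decays geometrically. The argument uses no matrix products, no
consensus theorem and no law of large numbers. It also shows that source
components need not be unique.

\section{Introduction}
\label{sec:intro}

In distributed hypothesis testing, each agent of a network receives private
signals about an unknown state. An agent may be unable to identify the state
from its own signals, so it also consults its neighbors. Jadbabaie et
al.~\cite{JMST} showed that a local Bayesian update combined with arithmetic
averaging of beliefs leads to the truth. Geometric averaging was analyzed
in~\cite{LSJ,NOU15}, among other works. These results concern synchronous
networks of reliable agents.

Su and Vaidya~\cite{SV} allowed arbitrary finite delays and up to $f$ crashes.
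Their main result \cite[Theorem~3]{SV} is that geometric averaging still
succeeds, under an identifiability condition on the source components of
certain subgraphs. Their proof passes through consensus. It introduces
pseudo-beliefs to account for crashed agents, extends the Hajnal--Wolfowitz
inequalities to submatrices, constructs limits of backward products of
stochastic matrices, and bounds both the entries of these limits and the speed
of convergence to them. It then applies Kolmogorov's strong law, along the
lines of~\cite{NOU15}. We know of no other proof. The later results
in~\cite{MRS1,MRS2,MYU} concern different update rules, and those
in~\cite{KITS,ORC} concern a fixed strongly connected graph.

We show that the consensus analysis can be omitted. Fix a false hypothesis, and
let $x_t^i$ be the expected square root of the odds that agent $i$ gives it
against the truth after $t$ iterations. By the arithmetic--geometric mean
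inequality, $x_t^i$ is at most an average of values from iteration $t-1$. If
$i$ can distinguish the two hypotheses, this average is multiplied by a constant
less than one. The identifiability condition lets us number the agents so that
every other agent always hears from an agent with a smaller number. An
induction then gives $x_t^i\le C\lambda^t$ with $\lambda<1$. This bound is
summable, and the theorem follows.

The ingredients have earlier sources. Taking square roots of likelihood ratios
is classical~\cite{Kakutani}. Nedi\'c, Olshevsky and Uribe~\cite{NOU17} used
Hellinger affinities in distributed learning, together with a mixing estimate
for a fixed doubly stochastic matrix. Linear upper bounds on belief dynamics
appear in~\cite{KITS,ORC}. Our numbering is the bootstrap percolation order
that Mitra and Sundaram~\cite{MS} use for strongly robust graphs. Mitra,
Richards and Sundaram~\cite{MRS1,MRS2} brought this graph condition to
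hypothesis testing with a minimum-based rule. For that rule they also showed
that, in a fault-free network, identifiability in each source component is
enough. The weights in our induction are a standard device for proving
contraction in a weighted maximum norm; see Tseng~\cite{Tseng}. Our contribution
is to take the expectation one iteration at a time, which lets these tools
replace the study of matrix limits. The proof does not rely on any result of the
cited papers.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:moment} derives the
inequality for $x_t^i$, Section~\ref{sec:decay} proves its geometric decay, and
Section~\ref{sec:learning} states and proves the theorem. The two appendices, on
signal-dependent delays and on the rate of learning, are not needed for the
proof.

\section{Problem Formulation}
\label{sec:model}

The model is that of~\cite{SV}.

\paragraph{Network Model:}
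The agents $\calV=\{1,\dots,n\}$ communicate over a directed graph
$G(\calV,\calE)$ without self-loops. We write $\calI_i$ for the set of incoming
neighbors of $i$. Each message arrives after a finite delay, on which no bound
is assumed. At most $f$ agents crash, and $\calN$ is the set of those that never
do.

\paragraph{Observation Model:}
The true state $\theta^*$ lies in a finite set $\Theta$. In iteration $t$, agent
$i$ observes a signal $s_t^i$ from a finite set $\calS_i$, drawn according to
$\ell_i(\cdot|\theta^*)$. All likelihoods $\ell_i(w|\theta)$ are positive, and
the signals are independent across agents and iterations.

\paragraph{Belief Update Rule:}
Agent $i$ starts from a distribution $\mu_0^i$ on $\Theta$ with positive
entries, for example the uniform one. In iteration $t\ge1$ it acts as follows.
\begin{enumerate}
\item It sends $\mu_{t-1}^i$, labeled with $t$, to its outgoing neighbors.
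\item It waits for $s_t^i$ and for messages labeled $t$ from $|\calI_i|-f$
incoming neighbors (from none if $|\calI_i|\le f$). Call the set of these
neighbors $\calR_i[t]$, and put $\calM_i[t]=\calR_i[t]\cup\{i\}$.
\item It computes the distribution $\mu_t^i$ on $\Theta$ given by
\begin{equation}
\label{eq:update}
\mu_t^i(\theta)\ \propto\ \ell_i(s_t^i|\theta)
\prod_{j\in\calM_i[t]}\mu_{t-1}^j(\theta)^{1/|\calM_i[t]|}.
\end{equation}
\end{enumerate}
Let $\bar\calN[t]$ be the set of agents that complete iteration $t$, with
$\bar\calN[0]=\calV$. Since at most $f$ agents crash, the agents of $\calN$
complete every iteration. For $i\in\bar\calN[t]$ and $t\ge 1$, the rule gives
\begin{equation}
\label{eq:facts}
\calM_i[t]\subseteq\bar\calN[t-1],\qquad
|\calI_i\setminus\calR_i[t]|\le f,\qquad
\frac1{|\calM_i[t]|}\ \ge\ \xi\triangleq\frac1{1+\max_j|\calI_j|}.
\end{equation}
We need nothing else about crashes and delays.

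The sets $\bar\calN[t]$ and $\calR_i[t]$ form the \emph{schedule}. The schedule
is arbitrary, but does not depend on the signals. We regard it as fixed; a
random schedule independent of the signals is handled by conditioning on it.
This convention is implicit in~\cite{SV}, where weights determined by the
schedule are treated as constants when the strong law is applied.
Appendix~\ref{app:adaptive} shows that the theorem is false without it.

\section{Moment Representation}
\label{sec:moment}

Fix $\theta\ne\theta^*$. For $i\in\bar\calN[t]$, define
\[
\rho_t^i\triangleq\frac{\mu_t^i(\theta)}{\mu_t^i(\theta^*)},\qquad
x_t^i\triangleq\E\sqrt{\rho_t^i},\qquad
L_t^i\triangleq\frac{\ell_i(s_t^i|\theta)}{\ell_i(s_t^i|\theta^*)}.
\]
The mean of $\sqrt{L_t^i}$ is the Hellinger affinity
\begin{equation}
\label{eq:affinity}
b_i\triangleq\sum_{w\in\calS_i}\sqrt{\ell_i(w|\theta)\,\ell_i(w|\theta^*)}
=1-\frac12\sum_{w\in\calS_i}
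\Big(\sqrt{\ell_i(w|\theta)}-\sqrt{\ell_i(w|\theta^*)}\Big)^2 .
\end{equation}
So $b_i\le1$, and $b_i<1$ exactly when
$\ell_i(\cdot|\theta)\ne\ell_i(\cdot|\theta^*)$.

\begin{lemma}
\label{lem:moment}
For $t\ge1$ and $i\in\bar\calN[t]$,
\begin{equation}
\label{eq:recursion}
x_t^i\ \le\ \frac{b_i}{|\calM_i[t]|}\sum_{j\in\calM_i[t]}x_{t-1}^j .
\end{equation}
\end{lemma}

\begin{proof}
The normalizing constant in \eqref{eq:update} cancels in the ratio, so
\begin{equation}
\label{eq:ratio}
\rho_t^i=L_t^i\prod_{j\in\calM_i[t]}\big(\rho_{t-1}^j\big)^{1/|\calM_i[t]|}.
\end{equation}
By the arithmetic--geometric mean inequality,
\[
\sqrt{\rho_t^i}\ \le\ \sqrt{L_t^i}\cdot
\frac1{|\calM_i[t]|}\sum_{j\in\calM_i[t]}\sqrt{\rho_{t-1}^j}.
\]
The $\rho_{t-1}^j$ are functions of the signals of iterations $1,\dots,t-1$, so
they are independent of $L_t^i$. Take expectations. \qed
\end{proof}

\section{Convergence of $x_t^i$}
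\label{sec:decay}

This section is deterministic. We first recall the terminology of~\cite{SV}.

\begin{definition}
To form a \emph{reduced graph} of $G$, delete at most $f$ of the links entering
each agent, and then delete at most $f$ agents that are left with no outgoing
link. A \emph{source component} of a directed graph is a strongly connected
component that no link enters from outside.
\end{definition}

The strongly connected components of a graph form an acyclic graph. Hence any
nonempty set of agents that no link enters from outside contains a source
component.

\begin{lemma}
\label{lem:order}
Suppose that $\calK\subseteq\calV$ meets every source component of every reduced
graph. Then the agents can be numbered $1,\dots,n$ so that each $k\notin\calK$
has more than $f$ incoming neighbors among $1,\dots,k-1$.
\end{lemma}

\begin{proof}
Number the agents one at a time, each time choosing an agent that is in $\calK$
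or has more than $f$ incoming neighbors already numbered. Suppose that this
process stops with a nonempty set $U$ of agents unnumbered. Then
$U\cap\calK=\emptyset$, and each agent of $U$ has at most $f$ incoming links
from outside $U$. Deleting these links gives a reduced graph in which no link
enters $U$. So $U$ contains a source component of a reduced graph, and this
component misses $\calK$, a contradiction. \qed
\end{proof}

\begin{lemma}
\label{lem:decay}
Let $\calK$ be as in Lemma~\ref{lem:order}. Suppose that nonnegative numbers
$x_t^i$ satisfy \eqref{eq:recursion}, where all $b_i\in[0,1]$ and, for some
$\beta\in(0,1]$, $b_i\le1-\beta$ for $i\in\calK$. Then for $t\ge0$ and
$i\in\bar\calN[t]$,
\[
x_t^i\le C\lambda^t,\qquad\text{where}\quad
C=2\max_j x_0^j,\quad \lambda=1-\beta(\xi/2)^n .
\]
\end{lemma}

\begin{proof}
Number the agents as in Lemma~\ref{lem:order}, and put $u_k=\beta(\xi/2)^k$. We
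show by induction on $t$ that
\[
x_t^k\le C\lambda^t(1-u_k)\qquad\text{for all }k\in\bar\calN[t].
\]
This holds for $t=0$ because $u_k\le1/2$. For $t\ge1$, let $\bar u$ be the
average of $u_j$ over $j\in\calM_k[t]$. As $\calM_k[t]\subseteq\bar\calN[t-1]$,
the induction hypothesis and \eqref{eq:recursion} give
\[
x_t^k\le C\lambda^{t-1}\,b_k(1-\bar u).
\]
If $k\in\calK$, then $b_k\le1-\beta\le1-2u_k$. If $k\notin\calK$, then $k$ has
more than $f$ incoming neighbors with smaller numbers, and $\calR_k[t]$ omits at
most $f$ of them. So $\calM_k[t]$ contains some $j<k$, and
$\bar u\ge\xi u_{k-1}=2u_k$. In both cases
\[
b_k(1-\bar u)\ \le\ 1-2u_k\ \le\ (1-u_k)^2\ \le\ \lambda(1-u_k),
\]
since $\lambda=1-u_n\ge 1-u_k$. This completes the induction. \qed
\end{proof}

\section{Convergence of Non-Bayesian Learning}
\label{sec:learning}

Write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence.

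\begin{assumption}
\label{ass}
For all distinct $\theta,\theta^*\in\Theta$ and every source component $S$ of
every reduced graph,
\[
\sum_{i\in S}D\big(\ell_i(\cdot|\theta^*)\,\|\,\ell_i(\cdot|\theta)\big)\ne0 .
\]
\end{assumption}

Su and Vaidya also require each reduced graph to have exactly one source
component (their Condition~1). When that holds, Assumption~\ref{ass} is
identical to their Assumption~1. The next theorem therefore contains
\cite[Theorem~3]{SV}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, $\mu_t^i(\theta^*)\to1$ almost surely for every
$i\in\calN$.
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta^*$, and let
$\calK=\{j:\ell_j(\cdot|\theta)\ne\ell_j(\cdot|\theta^*)\}$. By
Assumption~\ref{ass}, $\calK$ meets every source component of every reduced
graph. By \eqref{eq:affinity}, $\beta=1-\max_{j\in\calK}b_j$ is positive. For
$i\in\calN$, Lemmas~\ref{lem:moment} and~\ref{lem:decay} give
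\[
\E\sum_{t\ge0}\sqrt{\rho_t^i}\ =\ \sum_{t\ge0}x_t^i\ \le\
\frac{C}{1-\lambda}\ <\ \infty .
\]
The series on the left thus converges almost surely, so
$\mu_t^i(\theta)\le\rho_t^i\to0$ almost surely. This holds for each of the
finitely many $\theta\ne\theta^*$, and hence $\mu_t^i(\theta^*)\to1$ almost
surely. \qed
\end{proof}

\begin{remark}
Since $\mu_t^i(\theta)\le\min\{1,\rho_t^i\}\le\sqrt{\rho_t^i}$, the proof gives
a finite-time bound. With uniform initial beliefs,
$\E\,\mu_t^i(\theta)\le2\lambda^t$ for every schedule, every $t$ and every
$i\in\bar\calN[t]$. The proof also never uses independence between the signals
of different agents in the same iteration.
\end{remark}

\begin{remark}
As observed in~\cite{SV}, Assumption~\ref{ass} is necessary for learning under
every schedule. Suppose that it fails for $S$, $\theta$ and $\theta^*$. Deleting
agents with no outgoing link removes no link into a remaining agent, so each
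$i\in S$ has at most $f$ incoming neighbors outside $S$. Let no agent crash, and
delay each message entering $S$ until its recipient has finished that iteration.
Then $\calM_i[t]\subseteq S$ and $L_t^i=1$ for all $i\in S$. By
\eqref{eq:ratio}, $\rho_t^i\ge\min_{j\in S}\rho_0^j>0$ for all $t$, so no agent
of $S$ learns $\theta^*$.
\end{remark}

\appendix
\bigskip
\centerline{\Large\bf Appendices}

\section{Schedules That Depend on the Signals}
\label{app:adaptive}

The following example shows that the convention on schedules in
Section~\ref{sec:model} is needed for \cite[Theorem~3]{SV} to hold, so adopting
it loses nothing.

\begin{proposition}
There is an instance satisfying Assumption~\ref{ass} and Condition~1
of~\cite{SV} in which a crash-free schedule, chosen from past signals, makes
$\mu_t^i(\theta^*)\to0$ almost surely for every agent $i$.
\end{proposition}

\begin{proof}
Take the complete graph on three agents, $f=1$, $\Theta=\{\theta^*,\theta\}$,
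uniform initial beliefs, and binary signals with
$\ell_i(1|\theta^*)=\ell_i(0|\theta)=5/9$. Every agent distinguishes the two
hypotheses, so Assumption~\ref{ass} holds. Each agent of a reduced graph keeps
an incoming link. Thus each source component has at least two agents, and there
is only one.

Put $\psi_t^i=\log\rho_t^i$ and $a=\log(5/4)$. Then $\log L_t^i=\pm a$, with
mean $-a/9$. Let $\sigma_t$ be the sum of the three numbers $\psi_t^i$, and let
$d_t$ be their maximum minus their minimum.

Run the iterations in lockstep. In iteration $t$, rank the agents by their
values $y_1\ge y_2\ge y_3$ of $\psi_{t-1}$, breaking ties by index. Let the
first two agents hear from each other, and let the third hear from the first.
Deliver the remaining messages after the updates. By \eqref{eq:ratio}, the new
values are
\[
\frac{y_1+y_2}2,\qquad\frac{y_1+y_2}2,\qquad\frac{y_1+y_3}2,
\]
each increased by the agent's own $\log L_t^i$. Let $B_t$ be the indicator that
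the first two agents observe different signals in iteration $t$. Then
\[
\sigma_t=\sigma_{t-1}+\frac{d_{t-1}}2+\sum_i\log L_t^i,
\qquad
2aB_t\ \le\ d_t\ \le\ \frac{d_{t-1}}2+2a .
\]
The ranking depends only on earlier signals, so the $B_t$ are independent, each
with mean $2\cdot\frac59\cdot\frac49=\frac{40}{81}$. By the strong law of large
numbers, almost surely
\[
\liminf_{t\to\infty}\frac{\sigma_t}{t}\ \ge\
\frac{40a}{81}-\frac{3a}9\ =\ \frac{13a}{81}\ >\ 0 .
\]
Also $d_t\le4a$ for all $t$, by induction from $d_0=0$. Hence
$\psi_t^i\to+\infty$ almost surely for all three agents. \qed
\end{proof}

\section{Rate of Learning}
\label{app:rate}

The proof in~\cite{SV} also yields an almost sure exponent, although their
theorem does not state one. We obtain an exponent by replacing the square root
with a small power. Fix $\theta\ne\theta^*$, and write
$D_j=D(\ell_j(\cdot|\theta^*)\|\ell_j(\cdot|\theta))$.

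\begin{proposition}
\label{prop:rate}
Let $\Delta>0$, and suppose that every source component of every reduced graph
contains an agent $j$ with $D_j\ge\Delta$. Then for each $i\in\calN$, almost
surely
\[
\limsup_{t\to\infty}\frac1t\log\rho_t^i\ \le\ -(\xi/2)^n\Delta .
\]
\end{proposition}

\begin{proof}
Let $\calK=\{j:D_j\ge\Delta\}$ and $0<\alpha<1$. The proof of
Lemma~\ref{lem:moment} shows that the numbers $\E[(\rho_t^i)^\alpha]$ satisfy
\eqref{eq:recursion} with coefficients $b_j(\alpha)=\E[(L_t^j)^\alpha]$. Since
$\E L_t^j=1$, Jensen's inequality gives $b_j(\alpha)\le1$. Moreover
$b_j(\alpha)=1-\alpha D_j+O(\alpha^2)$ as $\alpha\to0$. So
$\beta(\alpha)=1-\max_{j\in\calK}b_j(\alpha)$ is positive for small $\alpha$,
and $\beta(\alpha)/\alpha\to\min_{j\in\calK}D_j\ge\Delta$.

By Lemma~\ref{lem:decay}, with $\lambda=1-\beta(\alpha)(\xi/2)^n$, the series
$\sum_{t\ge1}t^{-2}\lambda^{-t}(\rho_t^i)^\alpha$ has finite mean. Its terms
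therefore tend to zero almost surely, which gives
\[
\limsup_{t\to\infty}\frac1t\log\rho_t^i\ \le\ \frac{\log\lambda}{\alpha}
\ \le\ -(\xi/2)^n\,\frac{\beta(\alpha)}{\alpha}.
\]
Let $\alpha\to0$ along a sequence. \qed
\end{proof}

The exponent in~\cite{SV} is $\xi^{n\chi}C_1$, where $\chi$ is the number of
reduced graphs and $C_1$ is the smallest of the sums in Assumption~\ref{ass}.
Proposition~\ref{prop:rate} applies with $\Delta=C_1/n$. Suppose that $f\ge1$,
$n\ge2$ and their Condition~1 holds. Deleting one link cannot leave $G$ without
links, so $G$ has at least two links. Hence $\chi\ge3$ and $\xi\le1/2$, and
\[
(\xi/2)^n/n\ \ge\ \xi^{3n}\ \ge\ \xi^{n\chi}.
\]
So our exponent is at least theirs in this case. In the fault-free case $f=0$,
ours can be smaller.

\end{document}
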